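# ON EXACT FACTORIZATIONS OF MARKOV FIELDS OVER CYCLIC DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

Discrete Markov fields on graphs of bounded degree, with single-site conditional probabilities at least $\delta>0$, are compared with products of Markov kernels over directed graphs that may contain cycles. On lattices and planar graphs every such field is exactly a product of kernels, with no normalizing constant and no hidden variables, and the number of parents is bounded in terms of the degree and $\delta$ alone. An acyclic factorization may need as many parents as the treewidth. For a class of bounded degree closed under induced subgraphs, boundedly many parents suffice for each $\delta$ if and only if the class is hyperfinite. Fields with sufficiently weak interactions have local factorizations on all graphs of bounded degree.

## 1. INTRODUCTION

Graphical models build a probability distribution from local pieces in two ways, see [19]. An undirected graph gives a product of potentials, which must be divided by a global constant. An acyclic directed graph gives a product of Markov kernels, which needs no constant. Passing from the first form to the second is expensive. The ferromagnetic Ising model on the $m\times m$ grid requires a vertex with $m$ parents, and the acyclic lattice models of [1] and [21] cover only special fields.

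Matúš and Strohmeier [20] kept the product of kernels and dropped acyclicity. They asked when the product sums to one and which distributions, called *recursively factorizable*, arise in this way. Two of their results suggest that cycles add little. Over a circuit with binary variables one arrow can always be erased, and a distribution equals the product of its full conditionals only under independence.

It is shown here that cycles add a great deal. Fix a bound $\Delta$ on the degree and a lower bound $\delta>0$ on the single-site conditional probabilities. Then every Markov field on a lattice or a planar graph is recursively factorizable with boundedly many parents, whatever the size of the graph (Theorem 3.2 and Example 3.3). No decay of correlations is assumed, so the Ising model is covered at every fixed positive temperature. The graphs with this property are then identified. Among the classes of bounded degree closed under induced subgraphs, those that have it for every $\delta$ are exactly the hyperfinite ones (Theorem 4.5). On such classes the result is a directed counterpart of the Hammersley–Clifford theorem. For a single graph, the number of parents is bounded from both sides by the scale up to which its subgraphs expand (Theorem 4.4). Expanders can force linearly many parents, but they cannot do so when the interactions are sufficiently weak (Theorem 4.6).

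The closest later work is [10], where recursive factorization is shown to characterize the functional causal models having one solution on average. Markov properties of cyclic models are treated in [11]. Dependency networks [14] also attach kernels to a cyclic graph, but recover the distribution by Gibbs sampling instead of multiplication. Products of conditional distributions are used in [12] to bound the normalizing constant, and [16] approximates that constant by cutting the graph into small pieces in the manner of [3]. We know of no earlier exact factorization of general lattice fields with boundedly many parents. The new point is that the dependence inside the pieces pays for the error made by cutting, and that cycles can absorb whatever is left over.

## 2. BASIC OBSERVATIONS

Let $V$ be a finite set. Each $v\in V$ has a finite state space $X_v$ with at least two elements, $X_A=\prod_{v\in A}X_v$ and $X=X_V$. The restriction of $x\in X$ to $A$ is $x_A$, and $P^A$ is the marginal of $P$ on $X_A$. A function *depends on* $A$ if it is a function of $x_A$ alone. Logarithms are natural unless a base is shown.

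The letter $\Gamma$ denotes an undirected graph on $V$. Its degrees are at most a fixed integer $\Delta\ge2$ unless stated otherwise. We write $N(v)$ for the neighbours of $v$, $\partial A$ for the vertices outside $A$ with a neighbour in $A$, and $N[A]=A\cup\partial A$. The subgraph induced on $W$ is $\Gamma[W]$, and the treewidth is $\operatorname{tw}(\Gamma)$. The letter $G$ denotes a directed graph on $V$ without loops, in which opposite arrows are allowed. The parents of $v$ form the set $pa(v)$, and $cl(v)=v\cup pa(v)$.

**Definition 2.1.** Let $0<\delta\le1/2$. A positive probability distribution $P$ on $X$ is a *$\delta$-field* on $\Gamma$ if, for every $v$, the conditional probability $P(x_v|x_{V-v})$ depends on $N[v]$ and is at least $\delta$. The *strength* of $P$ at $v$ is

$$a_v(P)=\max\ \log\frac{P(s,y)\,P(s',y')}{P(s,y')\,P(s',y)},\qquad s,s'\in X_v,\quad y,y'\in X_{V-v}.$$

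In a $\delta$-field, $0\le a_v\le2\log(1/\delta)$. The conditional probabilities of one variable given any set of others are at least $\delta$, since they are averages of full conditionals. Throughout, $\eta=\delta^{\Delta+1}$.

**Definition 2.2.** A nonnegative function on $X$ is a *kernel at* $v$ if its sum over $x_v$ equals one for all values of the other coordinates. It is a *subkernel at* $v$ if these sums are at most one. As in [20], a *recursive factorization* of $P$ over $G$ is an identity

$$P=\prod_{v\in V}\psi_v$$

in which $\psi_v$ is a kernel at $v$ that depends on $cl(v)$. The factorization is *marginal* if $\psi_v=P(x_v|x_{pa(v)})$ for all $v$. Its *width* is $\max_v|pa(v)|$, and its *range* is the largest distance in $\Gamma$ between a vertex and one of its parents. We denote by $\operatorname{wd}_\delta(\Gamma)$ the least $k$ such that every $\delta$-field on $\Gamma$, with any state spaces, has a recursive factorization of width at most $k$.

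Two standard facts will be used, see [19]. A positive distribution is Markov with respect to a graph if and only if it is a product of functions on cliques. By triangulation, it then has a marginal factorization over an acyclic graph, of width at most the treewidth, in which each vertex lies in the same component as its parents.

Neither acyclic nor marginal factorizations can do better in general. An *Ising field* is a distribution on $\{-1,1\}^V$ proportional to $\exp(\sum J_{uv}x_ux_v+\sum h_vx_v)$, where the first sum runs over the edges of $\Gamma$.

**Lemma 2.3.** (a) If all $J_{uv}$ are positive, every recursive factorization of the Ising field over an acyclic graph has width at least $\operatorname{tw}(\Gamma)$.

(b) For almost all $(J,h)$, every marginal factorization of the Ising field, over any directed graph, has width at least $\operatorname{tw}(\Gamma)$.

Proof. Given a linear order of $V$, let $F(v)$ consist of the earlier vertices joined to $v$ by a path whose inner vertices are all later than $v$. By the description of treewidth through elimination orders, $|F(v)|\ge\operatorname{tw}(\Gamma)$ for some $v$. It suffices to find an order with $F(v)\subset pa(v)$ for all $v$.

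(a) Let parents precede their children. If $u$ is earlier than $v$ and is not a parent of $v$, then $x_u$ and $x_v$ are independent given the other variables earlier than $v$. In a positive log-supermodular distribution, conditional independence implies separation in the pairwise dependence graph [9, Section 6], which here is $\Gamma$. Hence $u\notin F(v)$.

(b) There are finitely many $G$, and for each of them the marginal factorization is an analytic identity in $(J,h)$. We may thus suppose that it holds for all $(J,h)$. Then the entropies satisfy $H(x_V)=\sum_vH(x_v|x_{pa(v)})$ for all Ising fields and their limits. For a nonempty connected set $C$, take the limit in which the variables in $C$ equal one fair bit and the others are constant. The entropy identity says that exactly one vertex $r(C)\in C$ has no parent in $C$.

Order $V$ by repeatedly taking a component $C$ of the remaining graph and removing $r(C)$. Then $F(r(C))=\partial C$. Each $u\in\partial C$ was removed from a component containing $C\cup u$, so it has no parent in $C\cup u$. By uniqueness, $r(C)$ does have a parent in $C\cup u$, and that parent must be $u$. □

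The next lemma shows that, once cycles are allowed, subkernels are as good as kernels.

**Lemma 2.4.** Let $\Gamma$ be connected, $|V|\ge2$ and $P=\prod_vf_v$. Suppose that $f_v\ge\gamma>0$ is a subkernel at $v$ depending on a set $D_v\ni v$ of at most $m$ vertices, all within distance $r$ of $v$. Then $P$ has a recursive factorization of width less than $3m$ and range at most $r+2$, with all kernels at least $\gamma^3$.

Proof. First partition $V$ into groups of two or three vertices at mutual distances at most two. To do so, take a rooted spanning tree. While it has at least four vertices, remove a deepest leaf together with a sibling if there is one, and together with its parent in the tree otherwise. The rest stays connected, and the last two or three vertices form the last group.

Let $B$ be a group and $D=\bigcup_{v\in B}D_v$. Fix $x_{D-B}$, so that $F=\prod_{v\in B}f_v$ becomes a function on $X_B$. Consider all tuples $(g_v)_{v\in B}$ of functions on $X_B$ with product $F$, where $g_v$ is a subkernel at $v$. They form a nonempty compact set on which $g_v\ge F\ge\gamma^3$.

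Choose nonconstant maps $\chi_v:X_v\to\{-1,1\}$ and put $\chi=\prod_{v\in B}\chi_v$. This function takes both signs on every coordinate line of $X_B$. Fix $o\in B$ and take a tuple maximizing

$$\sum_{x\in X_B}\chi(x)\log g_o(x).$$

Suppose that $g_o$ sums to less than one along a line in the direction $o$. At a point of this line with $\chi=1$, multiply $g_o$ and divide another $g_u$ by a number slightly larger than one. Suppose next that some $g_u$, $u\ne o$, sums to less than one along a line in the direction $u$. At a point of that line with $\chi=-1$, multiply $g_u$ and divide $g_o$ by such a number. Either change keeps the tuple admissible and increases the objective. Hence all the $g_v$ are kernels.

Doing this for every group and every $x_{D-B}$ gives the factorization, with $cl(v)=D$ for $v\in B$. □

Thus a constant factor smaller than one is harmless. Dependence supplies such factors.

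**Lemma 2.5.** Let $R\ge\eta$ be a probability distribution on a product of two finite sets, and let $a$ be its largest logarithmic cross ratio, as in Definition 2.1. Then

$$R(s,t)=\lambda\,\alpha(s|t)\,\beta(t|s)$$

for positive kernels $\alpha,\beta$ and a number $0<\lambda\le\exp(-\eta^2a^2/4)$.

Proof. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the matrix $M(s,t)=\sqrt{R(s,t)}$. Their squares sum to one. By the Perron theorem there are positive vectors $p,q$ with $Mq=\sigma_1p$ and $M^{\mathsf T}p=\sigma_1q$. Then

$$\alpha(s|t)=\frac{M(s,t)\,p(s)}{\sigma_1\,q(t)},\qquad\beta(t|s)=\frac{M(s,t)\,q(t)}{\sigma_1\,p(s)}$$

are kernels, and $R=\lambda\alpha\beta$ with $\lambda=\sigma_1^2$.

Some $2\times2$ minor of $M$ has absolute value at least $\eta(e^{a/2}-1)\ge\eta a/2$. By the Cauchy–Binet formula, the squares of all these minors sum to

$$\sum_{i<j}\sigma_i^2\sigma_j^2\le\sum_{j\ge2}\sigma_j^2=1-\lambda .$$

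Hence $\lambda\le1-\eta^2a^2/4$. □

Positive eigenvectors play a related role over circuits in [20, Section 4]. The number $-\log\lambda$ is the Rényi measure of dependence of order $1/2$ studied in [18]. The lemma can be applied at many places at once.

**Lemma 2.6.** Let $Q$ be a $\delta$-field on $\Gamma$, let $I$ be a set of nonisolated vertices at mutual distances at least four, and let $W=V-N[I]$. Let $\Gamma^*$ arise from $\Gamma[W]$ by making each $\partial N[v]$, $v\in I$, a clique. Then $Q^W$ is a $\delta$-field on $\Gamma^*$, whose degree may exceed $\Delta$, and $a_u(Q^W)\le a_u(Q)$ for $u\in W$. Moreover,

$$Q=\exp\Big(-\frac{\eta^2}{4}\sum_{v\in I}a_v(Q)^2\Big)\;Q^W\prod_{u\in N[I]}f_u ,$$

where for $v\in I$ and $u\in N[v]$ the function $f_u\ge\eta$ is a subkernel at $u$ depending on the ball of radius two around $v$.

Proof. The blocks $N[v]$, $v\in I$, are disjoint and no edge joins two of them. The clique factorization of $Q$ therefore shows that $Q^W$ is Markov with respect to $\Gamma^*$ and that

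$$Q=Q^W\prod_{v\in I}Q(x_{N[v]}\,|\,x_{\partial N[v]}).$$

The full conditionals of $Q^W$ are mixtures of those of $Q$. So they are at least $\delta$, and the odds of any two states lie between the extreme odds under $Q$. This gives the inequality for strengths.

Fix $v\in I$ and $x_{\partial N[v]}$. The conditional distribution $R$ on $X_v\times X_{N(v)}$ is at least $\eta$ by the chain rule. Its largest logarithmic cross ratio is $a_v(Q)$, because the odds at $v$ depend on $N(v)$. Write $R=\lambda\alpha\beta$ by Lemma 2.5 and put $f_v=\lambda\exp(\eta^2a_v(Q)^2/4)\,\alpha$. Split $\beta$ by the chain rule into kernels $f_u$, $u\in N(v)$. All these functions are subkernels. Their product is at least $R\ge\eta$, so each of them is at least $\eta$. □

The last observation is that a vertex can be deleted without creating new edges, at a cost that is also quadratic in the strength. The construction is a mean-field step, cf. [24]. We use Hoeffding's lemma [15]: if a random variable $h$ takes values in an interval of length $a$, then $0\le\log\mathsf Ee^h-\mathsf Eh\le a^2/8$.

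**Lemma 2.7.** Let $P$ be a $\delta$-field on a graph $\Gamma$ of any degree, and let $v\in V$. Then

$$P(x)=e^{d(x)}\,P(x_v|x_{N(v)})\,P'(x_{V-v}),$$

where $d$ depends on $N(v)$, $|d|\le a_v(P)^2/8$, and $P'$ is a $\delta$-field on $\Gamma-v$. Further, $a_u(P')\le a_u(P)$ for $u\ne v$, with equality if $u\notin N[v]$.

Proof. Let $\pi$ be one of the distributions $P(\cdot|y)$ on $X_v$, $y\in X_{V-v}$. Put

$$F(y)=\prod_{s\in X_v}\Big(\frac{P(s,y)}{\pi(s)}\Big)^{\pi(s)},\qquad
K(y)=\log\frac{P^{V-v}(y)}{F(y)}=\sum_s\pi(s)\log\frac{\pi(s)}{P(s|y)} .$$

The function $K$ depends on $N(v)$. The values of $h(s)=\log(P(s|y)/\pi(s))$ lie in an interval of length $a_v$, and $\mathsf E_\pi e^h=1$. Hence $0\le K\le a_v^2/8$. Consequently $z=\sum_yF(y)$ lies between $\exp(-a_v^2/8)$ and $1$. The formula holds with $P'=F/z$ and $d=K+\log z$.

For $u\neq v$, the conditional distribution of $y_u$ under $P'$ is proportional to

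$$\prod_sP(y_u\,|\,s,y_{V-v-u})^{\pi(s)} .$$

This expression depends on $N[u]-v$ and is at least $\delta$. Its sum over $y_u$ is at most one, by the inequality between geometric and arithmetic means. So $P'$ is a $\delta$-field on $\Gamma-v$. Its logarithmic cross ratios at $u$ are averages of those of $P$. If $u\notin N[v]$, the conditional distribution at $u$ is unchanged. □

## 3. FACTORIZATIONS OVER LATTICES AND PLANAR GRAPHS

In this section the cost in Lemma 2.7 is paid from the gain in Lemma 2.6. Strengths may vary widely from vertex to vertex, so the graph has to be cut with respect to weights. We write $w(A)=\sum_{v\in A}w(v)$.

**Definition 3.1.** Let $\theta>0$ and let $t\ge1$ be an integer. The graph $\Gamma$ is *$(\theta,t)$-fragile* if for every $w:V\to[0,\infty)$ there is a set $S$ with $w(S)\le\theta\,w(V)$ and $\operatorname{tw}(\Gamma-S)\le t$. It is *strongly $(\theta,t)$-fragile* if $S$ can be chosen so that every component of $\Gamma-S$ has at most $t$ vertices.

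These are the fractional treewidth-fragility of [5] and the weighted hyperfiniteness of [8].

**Theorem 3.2.** Let $\Gamma$ have degree at most $\Delta$ and be $(\theta,t)$-fragile for

$$\theta=\delta^{2\Delta+2}(\Delta+1)^{-4}.$$

Then every $\delta$-field on $\Gamma$ has a recursive factorization of width at most $6\Delta^2t$. Its kernels are bounded below by a positive number depending only on $\Delta$ and $\delta$. If $\Gamma$ is strongly $(\theta,t)$-fragile, the factorization can in addition be taken of range at most $t+2$.

Proof. A field is the product of its marginals on the components of $\Gamma$, and the hypotheses pass to components. An isolated vertex needs no parents. So let $\Gamma$ be connected with $|V|\ge2$. Let $P$ be a $\delta$-field, $a_v=a_v(P)$ and $\|a\|^2=\sum_va_v^2$.

Take $w(u)=\sum_{v\in N[u]}a_v^2$ and a corresponding set $S$. Since $w(V)\le(\Delta+1)\|a\|^2$,

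$$\sum_{v\in N[S]}a_v^2\le w(S)\le\frac{\eta^2\|a\|^2}{(\Delta+1)^3}\le\frac{\|a\|^2}{2}.\tag{1}$$

Choose $I\subset V-N[S]$ by repeatedly taking a remaining vertex of largest strength and discarding the ball of radius three around it. Such a ball has at most $(\Delta+1)^3$ vertices. The vertices of $I$ are thus at mutual distances at least four, and

$$\sum_{v\in I}a_v^2\ge\frac{\|a\|^2}{2(\Delta+1)^3}.\tag{2}$$

Delete the vertices of $S$ one after another by Lemma 2.7. Strengths never increase, so

$$P=\exp\Big(\frac18\sum_{v\in S}a_v^2\Big)\;Q\prod_{v\in S}f_v .$$

Here $Q$ is a $\delta$-field on $\Gamma-S$ and $f_v=\exp(d_v-a_v^2/8)\,\kappa_v$, where $d_v$ and the conditional probability $\kappa_v$ come from the deletion of $v$. Each $f_v$ is a subkernel at $v$ depending on $N[v]$. The vertices of $I$ keep their neighbours and their strengths.

Apply Lemma 2.6 to $Q$, $\Gamma-S$ and $I$. It gives subkernels $f_u$, $u\in N[I]$, each depending on at most $\Delta^2+1$ vertices. It also gives a $\delta$-field $Q^W$ on a graph $\Gamma^*$, where $W=V-S-N[I]$.

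We claim that $\operatorname{tw}(\Gamma^*)+1\le\Delta^2(t+1)$. Contract each block $N[v]$, $v\in I$, of $\Gamma-S$ to one vertex. The resulting minor has a tree decomposition with bags of size at most $t+1$. In every bag, replace each contracted vertex by its neighbours, of which there are at most $\Delta^2$, all in $W$. This gives a tree decomposition of $\Gamma^*$ and proves the claim. Consequently $Q^W=\prod_{u\in W}f_u$, where $f_u\ge\delta$ is a kernel at $u$ depending on at most $\Delta^2(t+1)$ vertices of the component of $u$ in $\Gamma-S$.

Every vertex now has its subkernel, and

$$P=e^{-c}\prod_{v\in V}f_v,\qquad c=\frac{\eta^2}{4}\sum_{v\in I}a_v^2-\frac18\sum_{v\in S}a_v^2 .$$

By (1) and (2), $c\ge0$. Therefore $P$ is the product of the subkernels $e^{-c/|V|}f_v$, each of which depends on at most $2\Delta^2t$ vertices. With $\bar a=2\log(1/\delta)$ we have $c/|V|\le\bar a^2/4$ and $f_v\ge\eta\exp(-\bar a^2/4)$, so these subkernels are at least $\eta\exp(-\bar a^2/2)$.

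The subkernel at $v$ depends on $N[v]$ if $v\in S$, and on the component of $v$ in $\Gamma-S$ otherwise. In the strongly fragile case these sets lie within distance $t$ of $v$. Lemma 2.4 now gives all the assertions. □

**Example 3.3.** Planar graphs are $(1/j,\,3j-3)$-fragile for every integer $j\ge2$, by [6, Lemma 5 and Corollary 10]. Hence every planar graph of degree at most $\Delta$ satisfies

$$\operatorname{wd}_\delta(\Gamma)\le18\,\Delta^2(\Delta+1)^4\,\delta^{-2\Delta-2}.$$

These graphs are also strongly $(\theta,t)$-fragile for some $t=t(\theta,\Delta)$, by [6, Theorem 20], so they admit factorizations of bounded range as well.

Let $\Gamma$ be a finite subgraph of the lattice $\mathbb Z^d$ and let $L=\lceil d/\theta\rceil$. Let $S_j$ consist of the vertices with some coordinate congruent to $j$ modulo $L$. A vertex lies in at most $d$ of these $L$ sets, so the lightest of them has weight at most $\theta\,w(V)$. Thus $\Gamma$ is strongly $(\theta,L^d)$-fragile.

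In particular, consider Ising fields on the $m\times m$ grid, $m\ge2$, with all $|J_{uv}|,|h_v|\le b$. They are $\delta$-fields for $\delta=1/(1+e^{10b})$, so they are products of kernels whose range is bounded in terms of $b$ alone. If the couplings are positive, every acyclic factorization has width at least $m$ by Lemma 2.3.

## 4. FACTORIZATIONS OVER EXPANDERS

In this section expansion is shown to be the only obstruction to bounded width. It is measured as follows.

**Definition 4.1.** For $0<\varepsilon\le1$, the *expansion scale* $s_\varepsilon(\Gamma)$ is the least $k\ge1$ such that every nonempty $W\subset V$ contains a nonempty set $A$ with $|A|\le k$ and $|\partial A\cap W|<\varepsilon|A|$.

Taking $A=W$ shows that $s_\varepsilon(\Gamma)\le|V|$. The following lemma is known in substance from [22] and [7]. A proof is included because we need the size of the components to be kept exactly.

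**Lemma 4.2.** For $0<\theta\le1$ there is $\varepsilon=\varepsilon(\theta,\Delta)\in(0,1]$ such that every $\Gamma$ is strongly $(\theta,s_\varepsilon(\Gamma))$-fragile.

Proof. Put $m=\lceil3/\theta\rceil$, $L=3\Delta/\theta$, $\varepsilon=\theta/(3L^m)$ and $k=s_\varepsilon(\Gamma)$.

Given $W\subset V$, repeatedly choose in its remaining part a set $A$ as in Definition 4.1, and remove $A$ together with its remaining neighbours. The removed neighbours form a set $S_W$ with $|S_W|\le\varepsilon|W|$, and the components of $\Gamma[W-S_W]$ have at most $k$ vertices.

Now let weights $w$ be given. Delete the vertices of weight zero and give each other vertex the level $\lfloor\log_Lw(v)\rfloor$. Delete the lightest residue class of levels modulo $m$. Delete also every vertex that has a neighbour at least $L$ times heavier. Each of these two steps costs at most $\theta\,w(V)/3$.

The ends of a remaining edge differ in level by at most one. So each remaining component $W$ occupies fewer than $m$ consecutive levels, and its weights differ by a factor of at most $L^m$. Hence $w(S_W)\le\varepsilon L^mw(W)=\theta\,w(W)/3$. Deleting all the sets $S_W$ finishes the proof. □

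In the other direction, an expanding graph carries a linear system that is locally consistent but far from solvable. For a vector $y=(y_v)_{v\in V}$ made of blocks, let $|y|$ be the number of nonzero blocks. The local lemma is applied below in the spirit of [17].

**Lemma 4.3.** For $0<\varepsilon\le1$ there are positive integers $p,q$, depending only on $\varepsilon$ and $\Delta$, with the following property. Let $\Gamma$ have $n\ge1$ vertices and satisfy $|\partial A|\ge\varepsilon|A|$ whenever $|A|\le k$. Then there are a linear map

$$M:(\mathbb F_2^q)^V\to(\mathbb F_2^p)^V,\qquad(My)_u=\sum_{v\in N[u]}M_{uv}\,y_v,$$

and a vector $b\in(\mathbb F_2^q)^V$ such that

$$|My|\ge\varepsilon|y|/3\quad\text{whenever }|y|\le k,\tag{3}$$

$$|M^{\mathsf T}z-b|\ge\varepsilon n/12\quad\text{for all }z\in(\mathbb F_2^p)^V.\tag{4}$$

Proof. Choose $p$ so large that $p\varepsilon>12$ and $\rho=2^{\Delta+1-p\varepsilon/3}\le1/(6\Delta^4)$. Put $q=\lfloor p(1+\varepsilon/3)\rfloor$. Let the $p\times q$ matrices $M_{uv}$ be independent and uniformly distributed.

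Call a nonempty set *linked* if it is connected in the graph that joins vertices at distance at most two. That graph has degree at most $\Delta^2$. Walking around a spanning tree shows that a vertex lies in at most $\Delta^{4j}$ linked sets of size $j$.

For a linked set $A$ with $|A|\le k$, let $E_A$ be the event that (3) fails for some $y$ with support $A$. For a fixed such $y$, the blocks $(My)_u$, $u\in N[A]$, are independent and uniform. Their number is between $(1+\varepsilon)|A|$ and $(\Delta+1)|A|$. Failure requires more than $(1+2\varepsilon/3)|A|$ of them to vanish, so

$$\Pr(E_A)\le2^{q|A|}\,2^{(\Delta+1)|A|}\,2^{-p(1+2\varepsilon/3)|A|}\le\rho^{|A|}.$$

The event $E_A$ is determined by the matrices $M_{uv}$ with $v\in A$. It is therefore independent of the family of events $E_B$ with $B\cap A=\emptyset$. Put $\tau_A=(2\rho)^{|A|}$. For each vertex $v$ we have $\sum_{B\ni v}\tau_B\le\sum_{j\ge1}3^{-j}=1/2$, whence

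$$\tau_A\prod_{B\cap A\ne\emptyset}(1-\tau_B)\ge\tau_A\,2^{-|A|}\ge\Pr(E_A).$$

This is the hypothesis of the Lovász local lemma [2, Lemma 5.1.1], so some $M$ avoids all the events. The maximal linked subsets of any support have disjoint closed neighbourhoods. Hence (3) holds for all $y$ with $|y|\le k$.

The number of vectors $b$ for which (4) fails is at most $2^{pn}\,2^n\,2^{q\varepsilon n/12}$. Since $q\le2p$ and $p\varepsilon>12$, we have $p+1+q\varepsilon/12\le p+1+p\varepsilon/6<q$. So a suitable $b$ exists. □

**Theorem 4.4.** Fix $\Delta\ge2$.

(a) For every $\delta\in(0,1/2]$ there is $\varepsilon\in(0,1]$ such that all graphs of degree at most $\Delta$ satisfy

$$\operatorname{wd}_\delta(\Gamma)\le6\Delta^2\,s_\varepsilon(\Gamma).$$

(b) For every $\varepsilon\in(0,1]$ there is $\delta\in(0,1/2]$ such that all graphs of degree at most $\Delta$ satisfy

$$\operatorname{wd}_\delta(\Gamma)+1\ge\frac{\varepsilon}{12(\Delta+1)}\,s_\varepsilon(\Gamma).$$

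Part (b) rests on the remark that a recursive factorization writes $-\log P$ as a sum of nonnegative functions of few variables. Such sums are the certificates of the Sherali–Adams hierarchy, see [4]. The functional used to exclude them is due to Grigoriev [13] and Schoenebeck [23].

Proof. Part (a) follows from Theorem 3.2 and Lemma 4.2.

For (b), put $k=s_\varepsilon(\Gamma)-1$. The claim is trivial if $k<2$, so let $k\ge2$. By Definition 4.1, some nonempty $W$ induces a graph satisfying the hypothesis of Lemma 4.3. Take $M$ and $b$ for $\Gamma[W]$, and let $n=|W|$. Neighbourhoods now refer to $\Gamma[W]$. The equation $(M^{\mathsf T}z)_v=b_v$, called the *equation at* $v$, involves only the blocks $z_u$ with $u\in N[v]$.

*The field.* A state of $v\in W$ is a list $x_v=(z^v_u)_{u\in N[v]}$ of elements of $\mathbb F_2^p$. Let $U(x_W)$ be the number of vertices $v$ whose list violates the equation at $v$, plus the number of ordered pairs $(u,v)$ of neighbours with $z^v_u\ne z^u_u$. Each equation violated by the vector $(z^u_u)_{u\in W}$ contributes at least one to $U$. Thus $U\ge\varepsilon n/12$ by (4). With $\beta=12p(\Delta+1)/\varepsilon$,

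$$Z=\sum_{x_W}e^{-\beta U(x_W)}\le2^{p(\Delta+1)n}\,e^{-p(\Delta+1)n}<1.\tag{5}$$

Let $P$ be the product of $e^{-\beta U}/Z$ with independent fair bits on $V-W$. Each term of $U$ depends on a vertex or an edge, and each variable occurs in at most $2\Delta+1$ terms. So $P$ is a $\delta$-field on $\Gamma$ with

$$\delta=2^{-p(\Delta+1)}e^{-\beta(2\Delta+1)},$$

a number depending only on $\varepsilon$ and $\Delta$.

*A consequence of factorization.* Suppose that $P=\prod_v\psi_v$ with $|cl(v)|\le m$ for all $v$. Take negative logarithms and average uniformly over the bits outside $W$. For $v\in W$, the average of $-\log\psi_v$ is nonnegative. For $v\notin W$, it is at least $\log2$ by Jensen's inequality. After subtracting $|V-W|\log2$ from both sides, we see that $\log Z+\beta U$ is a sum of nonnegative functions, each depending on at most $m$ vertices.

Substitute $z^v_u=z_u$ for all $v\in W$ and $u\in N[v]$. This gives

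$$\log Z+\beta\,|M^{\mathsf T}z-b|=\sum_ih_i(z),\qquad z\in(\mathbb F_2^p)^W,\tag{6}$$

where each $h_i\ge0$ depends on at most $m(\Delta+1)$ blocks of $z$.

*The functional.* Define a linear functional $\mathcal L$ on the real functions of $z$ by its values on the characters $\chi_\xi(z)=(-1)^{\langle\xi,z\rangle}$. Put $\mathcal L\chi_\xi=(-1)^{\langle y,b\rangle}$ if $\xi=My$ for some $y$ with $|y|\le k/2$, and $\mathcal L\chi_\xi=0$ otherwise. Such a $y$ is unique by (3), and $\mathcal L1=1$.

The indicator that the equation at $v$ holds is

$$2^{-q}\sum_{y\text{ vanishing outside }v}(-1)^{\langle y,b\rangle}\chi_{My},$$

and $\mathcal L$ maps it to one. Hence $\mathcal L$ maps the left side of (6) to $\log Z$.

Let $T\subset W$ with $|T|\le\varepsilon k/6$. Let $Y$ be the set of those $y$ with $|y|\le k/2$ for which $My$ vanishes outside $T$. If $y,y'\in Y$, then $|y+y'|\le k$, and (3) improves this to $|y+y'|\le3|T|/\varepsilon\le k/2$. So $Y$ is a linear space, and $M$ is injective on it. The equations

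$$\langle My,z\rangle=\langle y,b\rangle,\qquad y\in Y,$$

therefore define a nonempty affine space of vectors $z_T$. On characters depending on $T$, the functional $\mathcal L$ agrees with the uniform average over this space. It follows that $\mathcal Lh\ge0$ for every $h\ge0$ that depends on $T$.

If $m(\Delta+1)\le\varepsilon k/6$, then applying $\mathcal L$ to (6) gives $\log Z\ge0$, contrary to (5). Hence $m>\varepsilon k/(6(\Delta+1))$. Since $k\ge s_\varepsilon(\Gamma)/2$, this proves (b). □

For example, if $|\partial A|\ge\varepsilon|A|$ for all $|A|\le|V|/2$, then $s_\varepsilon(\Gamma)>|V|/2$. On such expanders a fixed $\delta$ already forces width proportional to $|V|$.

A class of graphs is *hyperfinite* if for every $\varepsilon>0$ there is $k$ such that each graph of the class splits into components of at most $k$ vertices after at most an $\varepsilon$-fraction of its vertices is deleted, see [7]. Let $\Gamma^{(r)}$ be the directed graph with arrows in both directions between all distinct vertices at distance at most $r$ in $\Gamma$.

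**Theorem 4.5.** Let $\mathcal C$ be a class of graphs of degree at most $\Delta$, closed under induced subgraphs. The following are equivalent.

(i) $\mathcal C$ is hyperfinite.

(ii) For every $\delta$ there are $r$ and $\gamma>0$ such that every $\delta$-field on every $\Gamma\in\mathcal C$ factorizes recursively over $\Gamma^{(r)}$ with all kernels at least $\gamma$.

(iii) For every $\delta$, the width $\operatorname{wd}_\delta$ is bounded on $\mathcal C$.

(iv) For every $\varepsilon$, the scale $s_\varepsilon$ is bounded on $\mathcal C$.

Proof. Assume (i), and let $W$ be a nonempty vertex set of a graph in $\mathcal C$. Deleting at most $\varepsilon|W|/(4\Delta)$ vertices from $\Gamma[W]$ leaves components whose size is bounded in terms of $\varepsilon$ and $\mathcal C$. Their sizes sum to at least $|W|/2$, and the sizes of their boundaries in $W$ sum to at most $\varepsilon|W|/4$. So one component $A$ has $|\partial A\cap W|<\varepsilon|A|$, which gives (iv). Conversely, (iv) implies (i) by Lemma 4.2 with constant weights.

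By Lemma 4.2 and Theorem 3.2, (iv) implies (ii). A ball of radius $r$ has at most $(\Delta+1)^r$ vertices, so (ii) implies (iii). Finally, (iii) implies (iv) by Theorem 4.4(b). □

Statement (ii) has an immediate converse. If $P$ factorizes recursively over $\Gamma^{(r)}$ with kernels at least $\gamma$, its full conditionals depend on balls of radius $2r$ and are at least $\gamma^{(\Delta+1)^r}$. Also, the induced subgraphs of a fixed power of the graphs in a hyperfinite class $\mathcal C$ as above again form a hyperfinite class. To see this for the $j$th power and a vertex set $W$, apply Lemma 4.2 with $w(u)$ equal to the number of points of $W$ within distance $j$ of $u$, and delete from $W$ all points within distance $j$ of $S$.

Consequently, for any family of distributions on graphs from such a class, the following two properties are the same:

- the full conditionals have uniformly bounded range and are uniformly positive;
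- there are recursive factorizations with uniformly bounded range and uniformly positive kernels.

The fields constructed in Theorem 4.4(b) have strong interactions. They cannot be replaced by arbitrarily weak ones.

**Theorem 4.6.** Let $\Gamma$ be any graph of degree at most $\Delta$, and let $P$ be a $\delta$-field on $\Gamma$ whose strengths are all at most

$$a_0=\delta^{2\Delta+2}\big/\big(8(\Delta+1)^7\big).$$

Then $P$ factorizes recursively over $\Gamma^{(10)}$.

Proof. As before, let $\Gamma$ be connected with $|V|\ge2$, and write $a_v=a_v(P)$. The greedy choice used for (2), now made in all of $V$, gives a set $I$ with mutual distances at least four and $\sum_{v\in I}a_v^2\ge\|a\|^2/(\Delta+1)^3$. Apply Lemma 2.6. The edges of $\Gamma^*$ join vertices at distance at most four in $\Gamma$, so $\Gamma^*$ has degree at most $D=(\Delta+1)^4$. The constant factor in that lemma is at most

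$$\exp\Big(-\frac{\eta^2\|a\|^2}{4(\Delta+1)^3}\Big)=\exp(-2a_0D\|a\|^2).\tag{7}$$

Delete all vertices of $\Gamma^*$ from the field $P^W$ by Lemma 2.7, and number them $1,\dots,n$ in the reverse order of deletion. We obtain

$$P^W=e^{\Phi}\prod_u\kappa_u,\qquad\Phi=\sum_ud_u,\qquad|d_u|\le a_u^2/8 .$$

The function $d_u$ and the condition of the kernel $\kappa_u$ depend on earlier neighbours of $u$ in $\Gamma^*$. The logarithmic cross ratios of $\kappa_u$ are at most $a_u$. Let $\pi_u$ be $\kappa_u$ at one fixed value of its condition, so that $e^{-a_u}\le\kappa_u/\pi_u\le e^{a_u}$.

We move $\Phi$ into the kernels, leaving an error of third order. Let $\mathsf E_u$ average over $x_u,\dots,x_n$ with respect to $\pi_u\times\dots\times\pi_n$, and let $\mathsf E_{n+1}$ be the identity. Put $\phi_u=\mathsf E_{u+1}\Phi-\mathsf E_u\Phi$. Then $\Phi-\sum_u\phi_u$ is constant, and $\phi_u$ has mean zero in $x_u$ under $\pi_u$. Only the terms $d_v$ with $v$ adjacent to $u$ in $\Gamma^*$ contribute to $\phi_u$. Thus $\phi_u$ depends on $u$ and on earlier vertices within distance two in $\Gamma^*$, and

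$$|\phi_u|\le b_u:=\frac14\sum_{v\text{ adjacent to }u\text{ in }\Gamma^*}a_v^2\le a_0 .$$

Let $\ell_u=\log\sum_{x_u}\kappa_ue^{\phi_u}$. The mean of $\phi_u$ under $\kappa_u$ has absolute value at most $(e^{a_u}-1)b_u\le2a_0b_u$. By Hoeffding's lemma,

$$|\ell_u|\le2a_0b_u+b_u^2/2\le c_u:=4a_0b_u,\qquad\sum_uc_u\le a_0D\|a\|^2 .$$

The functions $\kappa'_u=\kappa_u\exp(\phi_u-\ell_u)$ are kernels over an acyclic graph, so their product sums to one. For some constant $C$ we have $P^W=C\prod_u\kappa'_ue^{\ell_u}$, and summation over $X_W$ gives $C\le\exp\sum_uc_u$. Hence $P^W$ is the product of the subkernels $\kappa'_u\exp(\ell_u-c_u)$ and a constant not exceeding $\exp(2a_0D\|a\|^2)$.

By (7), $P$ is a product of positive subkernels and a constant that is at most one. Absorb the constant into one subkernel. Each subkernel depends on vertices within distance eight of its own vertex in $\Gamma$, so Lemma 2.4 applies. □

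## 5. CONCLUSION

The table gives the worst-case width for $\delta$-fields on graphs with $n$ vertices, with $\Delta$ and $\delta$ fixed.

| | acyclic or marginal factorization | recursive factorization with cycles |
|---|---|---|
| square grids | of order $\sqrt n$ | bounded |
| expanders, strengths at most $a_0$ | of order $n$ | bounded |
| expanders, $\delta$ small enough | of order $n$ | of order $n$ |

For classes of bounded degree closed under induced subgraphs, admitting cycles thus replaces bounded treewidth by hyperfiniteness as the condition for bounded width at every $\delta$.

The dependence on $\delta$ cannot be removed. By the isoperimetric inequality, sets containing at most half of the $m\times m$ grid expand with $\varepsilon$ of order $1/m$. Theorem 4.4(b) then gives positive fields, with $\delta$ depending on $m$, that require width of order $m$.

The kernels constructed here are in general not conditional distributions of the field. If they are realized by structural equations with independent noises, the expected number of solutions is one, as in [10]. Uniqueness of the solution for each value of the noise is not asserted.

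Several questions remain. The best dependence of the width on $\delta$ is unknown even for the square grid. The fields of Theorem 4.4(b) use large, though bounded, state spaces, and we do not know whether binary fields suffice to detect every class that is not hyperfinite. It is also open whether Theorem 3.2 has an analogue for the consistent or projective factorizations of [20], which for positive distributions lie between the marginal and the recursive one.
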